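# Instance-Optimal Tolerant Goodness-of-Fit Tests for Inhomogeneous Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network model is seldom exactly correct, and the amount of data needed to check it depends on the model. Given a reference matrix $Q$ and $m\ge2$ samples from an inhomogeneous random graph with unknown edge-probability matrix $P$, we study the problem of testing $\|P-Q\|\le\tau$ versus $\|P-Q\|\ge\tau+\varepsilon$ in the operator norm. We show that for every $Q$ with entries bounded away from 1, the sample complexity over tolerances $\tau\le\|Q\|$ is $\|Q\|/\varepsilon^2+1/\varepsilon$, up to logarithmic factors. No condition on rank, sparsity or degrees is needed. Under a mild spreading condition, the formula is sharp up to constants whenever $\tau$ is a fixed multiple of $\varepsilon$. Earlier bounds involve the Frobenius norm or the maximum expected degree of $Q$, and both can exceed $\|Q\|$ by a power of the number of vertices. The test is computed from exponentials of a non-symmetric sample adjacency matrix. The lower bound interpolates between masked Wishart priors whose weights have equal power sums.

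## 1. Introduction

Repeated observations of a network on a fixed vertex set arise in neuroimaging, genomics and the social sciences. A basic question about such data is whether they are adequately described by a proposed model. For inhomogeneous Erdős–Rényi (IER) graphs on $n$ vertices, Dan and Bhattacharya [9] showed that detecting a deviation of size $\varepsilon$ from the hardest reference matrix $Q$ takes $n/\varepsilon^2$ samples, in both the Frobenius and the operator norm. Worst-case two-sample rates are obtained in [5, 8, 10].

Real networks are sparse and have hubs and many small communities, so the worst case says little about them. One would like the sample complexity of each individual $Q$, as Valiant and Valiant [20] obtained for discrete distributions. For the Frobenius norm this question is raised in [9, Remark 2.1], and it was answered by Chhor and Carpentier [7]: the complexity is $\|Q\|_F/\varepsilon^2+1/\varepsilon$. The same quantity is an upper bound for the operator norm. A second upper bound comes from the spectral test of Ghoshdastidar et al. [10], and has the maximum expected degree in place of $\|Q\|_F$. Neither is the right answer in general. One would also like a test that accepts a model which is only approximately correct. Such tests are called *tolerant* (see [4] and the references therein).

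In this paper we determine the sample complexity of tolerant testing in the operator norm for each reference matrix. It is governed by a single number, the largest eigenvalue of $Q$.

### 1.1. Problem Statement and Summary of Results

For a symmetric matrix $P=((p_{ij}))\in[0,1]^{n\times n}$ with zero diagonal, write $G\sim\mathrm{IER}(P)$ if the edges of $G$ appear independently with probabilities $p_{ij}$. The adjacency matrix of $G$ is $A(G)$. We use the operator norm $\|M\|$, the Frobenius norm $\|M\|_F$, the largest absolute row sum $\|M\|_{\rm row}$, and the largest Euclidean norm of a row, $\|M\|_{2,\infty}$.

Given a known $Q=((q_{ij}))$ and i.i.d. samples $G_1,\dots,G_m\sim\mathrm{IER}(P)$, we test
$$H_0:\|P-Q\|\le\tau\qquad\text{versus}\qquad H_1:\|P-Q\|\ge\tau+\varepsilon.\tag{1.1}$$
The problem of [9] is the case $\tau=0$. The risk of a test $\phi$ is
$$\mathcal R(\phi)=\sup_{P\in H_0}\mathbb P_P(\phi=1)+\sup_{P\in H_1}\mathbb P_P(\phi=0).$$

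**Definition 1.1.** Let $Q,m,\tau,\varepsilon$ be given sequences indexed by $n$. A sequence of tests is *asymptotically powerful* if $\mathcal R(\phi)\to0$, and *asymptotically powerless* if $\liminf\mathcal R(\phi)\ge1$.

Both notions refer to the given $Q$, rather than to a worst case. Define
$$m_*=m_*(Q,\varepsilon):=\frac{\|Q\|}{\varepsilon^2}+\frac1\varepsilon .$$
Our results are as follows.

- A polynomial-time test solves (1.1) for each $\tau\le\|Q\|$ when $m\gg m_*\log^2n$. For every $Q$ with entries bounded away from 1, this is optimal up to logarithmic factors for some such $\tau$. It is optimal up to $n^{o(1)}$ when $\tau$ is any fixed positive multiple of $\varepsilon$ (Theorem 2.1).
- If $\|Q\|$ exceeds $\|Q\|_{2,\infty}$ and $1/m$ by a small power of $n$, then the complexity for $\tau$ proportional to $\varepsilon$ is $m_*$ up to constants (Theorem 2.2).
- For $\tau=0$, the complexity is still $m_*$, up to logarithms, in the standard network models. For some $Q$, however, it is polynomially smaller, so tolerance is necessary for a formula valid for all $Q$ in terms of $\|Q\|$ (Theorem 2.3).

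### 1.2. Organization

Section 2 describes the test and states the sample complexities. Section 3 presents the two propositions on which they rest. Section 4 lists what remains open. All proofs are in the appendices.

## 2. Minimax Sample Complexities

We write $a\lesssim b$ for $a=O(b)$, $a\ll b$ for $a=o(b)$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Throughout, $m\ge2$ and $n$ is large. **In all lower bounds we assume $q_{ij}\le1-\kappa$ for a fixed $\kappa>0$**, and constants may depend on $\kappa$. The upper bounds do not need this assumption.

Let $h=\lfloor m/2\rfloor$. Fill the two triangles of a matrix $Z$ from different halves of the sample:
$$Z_{ij}=\frac1h\sum_{s=1}^{h}A(G_s)_{ij}\quad(i\le j),\qquad Z_{ij}=\frac1h\sum_{s=h+1}^{2h}A(G_s)_{ij}\quad(i>j).$$
Then $Z$ has independent entries and mean $P$. For even $m$, the statistic of [9] equals $\frac{m^2}{8}\operatorname{tr}(Z-Q)^2$. We replace the square by an exponential:
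$$\Lambda_\beta:=\frac1\beta\log\max\Big\{\big\|e^{\beta(Z-Q)}\big\|,\ \big\|e^{\beta(Q-Z)}\big\|,\ \big\|e^{\beta(Z-\|Q\|I)}\big\|\Big\},$$
$$\phi_{\tau,\varepsilon}:=\mathbf 1\{\Lambda_\beta\ge\tau+\varepsilon/2\},\qquad\beta=\frac{4\log n}{\varepsilon}.\tag{2.1}$$

**Theorem 2.1.** *For every sequence of reference matrices $Q$, the following hold for (1.1).*

*(a) If $\tau\lesssim\|Q\|+\varepsilon$ and $m\gg m_*\log^2n$, then $\phi_{\tau,\varepsilon}$ is asymptotically powerful.*

*(b) If $m\ll m_*/\log^6n$, then there is a tolerance $\tau\in[0,\|Q\|]$ for which all tests are asymptotically powerless.*

*(c) Fix $\alpha>0$ and let $\tau=\alpha\varepsilon$. There is $C=C(\alpha,\kappa)$ such that all tests are asymptotically powerless if $m\le m_*e^{-C\sqrt{\log n}}$.*

The logarithms disappear when the top eigenvalue of $Q$ is not carried by a single vertex. Define
$$d:=\frac{\|Q\|}{\max\{\|Q\|_{2,\infty},\,1/m\}} .\tag{2.2}$$

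**Theorem 2.2.** *Fix $\alpha,\gamma>0$. Let $\tau=\alpha\varepsilon$ and suppose $d\ge n^\gamma$. There are $c,C>0$, depending only on $\alpha,\gamma,\kappa$, such that:*

*(a) If $m\ge Cm_*$, then $\max\{\phi_{\tau,\varepsilon},\phi_{\tau,\varepsilon_1}\}$ is asymptotically powerful, where $\varepsilon_1=\max\{\varepsilon,\sqrt{\|Q\|/m}\,\log^2n\}$.*

*(b) If $m\le cm_*$, then all tests are asymptotically powerless.*

**Remark 2.1.** Since $\|Q\|\le\min\{\|Q\|_F,\|Q\|_{\rm row}\}$, the rate $m_*$ is never worse than those derived from [7, 9, 10]. It can be much better, even when $\tau=0$. Take $\sqrt n$ disjoint communities of size $\sqrt n$. In each, join $n^{1/6}$ hubs to the other members with probability $1/2$, and allow no other edges. Then
$$\|Q\|\asymp n^{1/3},\qquad\|Q\|_{\rm row}\asymp n^{1/2},\qquad\|Q\|_F\asymp n^{7/12},\qquad d\asymp n^{1/12}.$$

**Remark 2.2.** (The case $m=1$.) The second sample is essential. If $P=A(G)$ with $G\sim\mathrm{IER}(Q)$, then one sample from $\mathrm{IER}(P)$ has law $\mathrm{IER}(Q)$. When $\|Q\|_{\rm row}\to\infty$, the row of largest expected degree gives $\|P-Q\|^2\gtrsim\|Q\|_{\rm row}$ with high probability. In the example above, one graph therefore cannot detect separations $o(n^{1/4})$, whereas two graphs detect $Cn^{1/6}$.

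Finally, we consider the exact null hypothesis.

**Theorem 2.3.** *Let $\tau=0$.*

*(a) Suppose some symmetric $Q'$, with $0\le Q'\le Q$ entrywise, satisfies $\|Q'\|_F\asymp\|Q'\|\asymp\|Q\|$. Then all tests are asymptotically powerless if $m\ll m_*$.*

*(b) For $n$ a perfect square, there is a matrix $Q$ with entries in $\{0,\frac12\}$, $\|Q\|\asymp\sqrt n$ and $d\asymp n^{1/4}$, for which some test is asymptotically powerful whenever $m\gg(n^{1/4}/\varepsilon^2+1/\varepsilon)\log^3n$.*

Part (a) is a standard second moment bound. It covers the Chung–Lu model, the $\beta$-model, and planted partition models with any number of equal communities. For these, Theorem 2.1(a) solves the original problem of [9] up to $\log^2n$. In part (b), any tolerance $\alpha\varepsilon$ raises the complexity to $\sqrt n/\varepsilon^2+1/\varepsilon$, by Theorem 2.2.

## 3. The Matrix Exponential and the Wishart Priors

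### 3.1. Stability of the Exponential

The noise $X=Z-P$ can have norm of order $\sqrt{\|P\|_{\rm row}/m}$. Inside an exponential, however, it acts like a perturbation of size $\sqrt{\|P\|/m}$, whatever symmetric matrix it is added to.

**Proposition 3.1.** *Let $S$ be a deterministic symmetric matrix with largest eigenvalue $\lambda$. Let $\beta>0$, $\bar\rho\ge\max\{\|P\|,1/m\}$ and $\xi=\beta\sqrt{\bar\rho/m}$. For either choice of sign, put*
$$\delta=e^{-\beta\lambda}\sup_{|x|=|y|=1}\big\|x^\top(e^{\beta(S\pm X)}-e^{\beta S})y\big\|_{L^2}.$$

*(a) There are absolute constants $c,C>0$ such that $\delta\le C\xi$ whenever $\xi\le c$.*

*(b) For each $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. If $\bar\rho\ge n^\gamma\max\{\|P\|_{2,\infty},1/m\}$ and $\xi\le c_\gamma\log n$, then $\delta\le n^{-c_\gamma}$ for all $n\ge n_0(\gamma)$.*

**Remark 3.1.** The use of asymmetry to remove the bias of eigenvalues is due to Chen, Cheng and Fan [6] and Bordenave, Coste and Nadakuditi [2], for low-rank signals. The square root of the top eigenvalue of the variance profile controls the spectral radius of centered non-symmetric matrices [1, 11]. It also controls the non-backtracking spectrum of sparse graphs with low-rank, delocalized mean [17]. For a $p\times q$ matrix in homoskedastic Gaussian noise it equals $(pq)^{1/4}$, which Thépaut and Verzelen [18] showed to be the minimax rate for estimating the operator norm. In Proposition 3.1(a), both the signal and the variance profile are arbitrary.

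### 3.2. Indistinguishable Priors

By Theorem 2.3(b), comparing a mixture of alternatives with the single point $Q$ cannot give our lower bounds. We instead compare two mixtures of the form
$$p_{ij}=q_{ij}\Big(1+\frac b{\|Q\|}\sum_{a=1}^Nt_as_{ai}s_{aj}\Big),\qquad s_{ai}\ \text{i.i.d. standard Gaussian}.\tag{3.1}$$
Each may be easy to distinguish from $Q$. The distance $\|P-Q\|$ is close to $b\max_a|t_a|$, but the law of the data depends essentially only on the first few power sums of the weights $t_a$.

Call a $C^1$ map $t:[0,1]\to[-1,1]^N$ an *$(\ell,\omega)$-path* if

- $\sum_at_a(u)^k$ does not depend on $u$, for $k=1,\dots,\ell$;
- $|t_a'(u)|\le1$ for all $a$ and $u$;
- $\max_a|t_a(0)|\le\omega$ and $\max_at_a(1)=1$.

**Proposition 3.2.** *There are $c,C>0$, depending only on $\kappa$, with the following property. Suppose an $(\ell,\omega)$-path in dimension $N$ exists, where $\omega\le1$ and*
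$$1\le\ell\le N,\qquad N+\log n\le c\sqrt d,\qquad0<b\le c\,n^{-3/\ell}\sqrt{\|Q\|/m}.$$
*Put $\delta=C(N+\log n)/\sqrt d$. Then every test of $\|P-Q\|\le(\omega+\delta)b$ against $\|P-Q\|\ge(1-\delta)b$ has risk at least $1-C/n$.*

**Remark 3.2.** Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny [13]. Chebyshev nodes are used to match spectral moments in [12], and masked Wishart matrices are compared with Gaussian ones in [3]. Our proof moves the weights continuously and integrates by parts in the $s_{ai}$. Second moments are then needed only conditionally on $P$, never for a whole mixture.

## 4. Conclusion and Future Work

The cost of checking an IER model in the operator norm, with tolerance, is determined by its largest eigenvalue. Two questions are left open. The first is to close the gaps in Theorem 2.1 when $d=n^{o(1)}$. We do not know whether the factor $e^{C\sqrt{\log n}}$ in part (c) can be made polylogarithmic. The second is to find the complexity at $\tau=0$ for matrices outside the scope of Theorem 2.3(a). By Theorem 2.3(b), it is not a function of $\|Q\|$ alone.

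## Appendix 1. A Bound for Sums Indexed by Graphs

Throughout the appendices,
$$L=\log n,\qquad\rho=\|Q\|,\qquad r=\|Q\|_{2,\infty},\qquad\eta=\sqrt{\rho/m}.$$
Since $\rho\le\sqrt n\,r$, we have $d\le\sqrt n$. The constants $c,C$ may change from line to line.

A *diagram* is a finite multigraph $(V,E)$, with loops allowed, that has a root. A labelling gives each non-root vertex $v$ a label $i_v\in[n]$, while the root has only one possible label. Each edge $e=(u,v)$ carries a real matrix $M_e$ indexed by the labels of $u$ and $v$. Thus an edge joining the root to another vertex carries a vector. Reversing an edge transposes its matrix. The *value* of the diagram is
$$\mathrm{val}=\sum_{\text{labellings}}\ \prod_{e=(u,v)}M_e(i_u,i_v).$$

An *ear decomposition* builds the graph from its root by successively adding paths, called ears. The ends of an ear are already present and may coincide, while its edges and interior vertices are new. Every connected bridgeless multigraph has an ear decomposition [16], and the number of ears is $|E|-|V|+1$.

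The next lemma is a variant of the bound of Mingo and Speicher [14], with an additional gain from row norms.

**Lemma A.1.** *Suppose a diagram has an ear decomposition and $\|M_e\|\le w_e$ for all $e$. Suppose also that $g$ of the ears begin with an edge that, oriented along the ear, satisfies $\|M_e\|_{2,\infty}\le zw_e$. Then*
$$|\mathrm{val}|\le2^{|E|}z^g\prod_ew_e.$$

*Proof.* We use induction on the number of ears, allowing each vertex to carry also a $\pm1$-valued function of its label. Sum over the interior labels of the last ear $e_1,\dots,e_k$. This replaces the ear by one matrix $M=M_{e_1}D_1M_{e_2}\cdots D_{k-1}M_{e_k}$, where the $D_i$ are diagonal sign matrices. Hence
$$\|M\|_{2,\infty}\le\|M_{e_1}\|_{2,\infty}\prod_{i\ge2}w_{e_i}.$$

The dual form of Grothendieck's inequality [15] states that a real matrix of inner products of vectors of length at most 1 lies in twice the convex hull of the matrices $\sigma\sigma'^\top$, where $\sigma,\sigma'$ are sign vectors. The entries of $M$ are inner products of its rows with basis vectors. Therefore $M=\sum_\nu c_\nu\sigma_\nu\sigma_\nu'^\top$ with $\sum_\nu|c_\nu|\le2\|M\|_{2,\infty}$.

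Absorb $\sigma_\nu$ and $\sigma'_\nu$ into the two ends of the ear and apply the induction hypothesis. Since always $\|M_{e_1}\|_{2,\infty}\le w_{e_1}$, the bound follows. ∎

## Appendix 2. Proofs of the Upper Bounds

### Proof of Proposition 3.1

The Dyson expansion gives
$$e^{\beta(S\pm X)}-e^{\beta S}=\sum_{j\ge1}(\pm1)^j\int e^{s_0S}Xe^{s_1S}\cdots Xe^{s_jS}\,ds,$$
where the integral is over the simplex $s_i\ge0$, $\sum_i s_i=\beta$, of volume $\beta^j/j!$. Since $\|e^{sS}\|=e^{s\lambda}$,
$$\delta\le\sum_{j\ge1}\delta_j,\qquad\delta_j:=\frac{\beta^j}{j!}\sup\|F_j\|_{L^2},\qquad F_j=x^\top XU_1X\cdots U_{j-1}Xy.$$
The supremum is over deterministic $x,y,U_i$ of norm at most 1.

**Step 1: Expansion in diagrams.** On the circle $|z|=1/3$ we have $|\log(1+p(e^z-1))|\le p$ for $p\in[0,1]$. By Cauchy's estimate, the $k$-th cumulant of $\mathrm{Ber}(p)$ is at most $3^kk!\,p$ in absolute value.

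For $k\ge2$, let $K_k$ be the matrix of $k$-th cumulants of the entries of $X$. It is symmetric. Since $h\ge m/3$, it satisfies $|K_k(i,j)|\le k!(9/m)^kmp_{ij}$. Put $\mu=m\bar\rho\ge1$ and $w_k=k!(9/m)^k\mu$. Then
$$\|K_k\|\le w_k,\qquad\sum_{i,j}|K_k(i,j)|\le nw_k,\qquad\|K_k\|_{2,\infty}\le\frac{\|P\|_{2,\infty}}{\bar\rho}w_k.\tag{A.1}$$

Number the occurrences of $X$ in $F_j^2$ from 1 to $2j$. The entries of $X$ are independent and centered, so the moment–cumulant formula gives
$$\mathbb EF_j^2=\sum_\pi\mathrm{val}(\Gamma_\pi),$$
where $\pi$ runs over the partitions of $[2j]$ without singletons.

The diagram $\Gamma_\pi$ is as follows. Each block $B$ has a *row vertex* and a *column vertex*, labelled by the common row and column index of its occurrences. These are joined by a *cumulant edge* carrying $K_{|B|}$. There are also $2j+2$ *plain edges*. Within each copy of $F_j$, the column vertex of one occurrence is joined to the row vertex of the next by the corresponding $U_i$. The first row vertex and the last column vertex are joined to the root by $x$ and $y$.

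Each copy of $F_j$ traces a closed walk through the root, and crosses cumulant edges only from row vertex to column vertex. So $\Gamma_\pi$ has a strongly connected orientation and is bridgeless. Lemma A.1 gives
$$|\mathrm{val}(\Gamma_\pi)|\le(C/m)^{2j}\mu^{|\pi|}\prod_{B\in\pi}|B|!.\tag{A.2}$$

**Step 2: Part (a).** The sum of $\prod_B|B|!$ over all partitions of $[2j]$ into $k$ blocks is
$$\frac{(2j)!}{k!}\binom{2j-1}{k-1}\le\frac{16^j(j!)^2}{k!}.$$
Only $k\le j$ occurs, and $\sum_{k\le j}\mu^k/k!\le e^j(1+\mu/j)^j$. As $\beta/m=\xi/\sqrt\mu$, we obtain
$$\delta_j\le\big[C\xi(\mu^{-1/2}+j^{-1/2})\big]^j.\tag{A.3}$$
Summing over $j$ proves (a).

**Step 3: A second bound on each diagram.** Assume the hypotheses of (b), so that $\mu\ge n^\gamma$. Suppose $t$ occurrences lie in blocks of $\pi$ of size at least 3. There are at most $t/3$ such *large* blocks, and there are $k=j-t/2$ pairs. Put $\Theta=(C\sqrt\mu/m)^{2j}(2j)^t$. Since $|\pi|\le j-t/6$, (A.2) gives
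$$|\mathrm{val}(\Gamma_\pi)|\le\Theta\,n^{-\gamma t/6}.\tag{A.4}$$

Now fix the labels of the vertices of the large blocks, merge these vertices with the root, and remove their cumulant edges. The resulting diagram $\Gamma'$ is connected and bridgeless, and its plain edges still have norm at most 1. Each non-root vertex meets exactly two plain edges and one cumulant edge. The plain edges therefore form cycles through the root, together with some number $k_0$ of disjoint cycles that avoid it. Put $g=k-k_0$.

We claim that $\Gamma'$ has an ear decomposition in which $g$ ears begin with a cumulant edge. Contract each component of the plain edges to a point. The result is connected and bridgeless, with $k_0+1$ vertices and $k$ edges, so it has an ear decomposition with $g$ ears.

To lift this decomposition, first add the plain cycles through the root. Then take the $g$ ears in order. When an ear passes through a new cycle, it enters and leaves at distinct vertices, because each vertex meets only one cumulant edge. Route it along one arc of the cycle, and add the other arc as a separate ear immediately afterwards. This proves the claim.

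Apply Lemma A.1 with $z=n^{-\gamma}$, and then sum over the fixed labels using the middle inequality of (A.1). This gives
$$|\mathrm{val}(\Gamma_\pi)|\le\Theta\,n^{t/3-\gamma g}.\tag{A.5}$$
The geometric mean of (A.4) and (A.5), with weights $1-\gamma/6$ and $\gamma/6$, yields
$$|\mathrm{val}(\Gamma_\pi)|\le\Theta\,n^{-\gamma^2(t+g)/12}.\tag{A.6}$$

**Step 4: Counting.** A plain cycle avoiding the root alternates between row and column vertices, so its length is even. If $t=0$, some non-root vertex is adjacent to the root, so $2k_0<2k$. Hence $t+g\ge1$ in all cases.

Suppose $k_1$ of the $k_0$ cycles have length 2. Counting vertices gives $2k_1+4(k_0-k_1)\le2k$, that is, $k-k_1\le2g$. A cycle of length 2 links a pair $\{a,b\}$ to the pair $\{a+1,b+1\}$. The pairs of $\pi$ thus split into at most $2g$ chains
$$\{a,b\},\ \{a+1,b+1\},\ \dots,\ \{a+l,b+l\}.$$
Each chain is specified by three numbers, and the large blocks can be chosen in at most $(2j)^{2t}$ ways. So at most $(2j)^{2t+6g}$ partitions have given values of $t$ and $g$.

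For $j\le L^3$ and large $n$, (A.6) now gives
$$\mathbb EF_j^2\le\Big(\frac{C\sqrt\mu}m\Big)^{2j}\sum_{t+g\ge1}\big((2j)^6n^{-\gamma^2/12}\big)^{t+g}\le\Big(\frac{C\sqrt\mu}m\Big)^{2j}n^{-\gamma^2/16}.$$
Thus $\delta_j\le n^{-\gamma^2/32}(C\xi)^j/j!$ in this range. For $j>L^3$ and $\xi\le L$, (A.3) gives $\delta_j\le2^{-j}$. Altogether,
$$\delta\le n^{-\gamma^2/32}e^{C\xi}+2^{1-L^3},$$
which proves (b) for small $c_\gamma$. ∎

### Proof of Theorem 2.1(a)

Take $\bar\rho=\rho+\tau+\varepsilon$, which is at least $1/m$. Then
$$\xi^2=\frac{16L^2\bar\rho}{m\varepsilon^2}\lesssim\frac{L^2m_*}{m}\to0.$$
By Proposition 3.1(a), $\delta\to0$ uniformly over all $S$ and all $P$ with $\|P\|\le\bar\rho$. The three matrices in $\Lambda_\beta$ have the form $e^{\beta(S\pm X)}$, with $S$ equal to $P-Q$, $Q-P$ and $P-\rho I$.

*Type I error.* Under $H_0$ we have $\|P\|\le\bar\rho$, and each of the three matrices $S$ has $\lambda\le\tau$. Taking $x,y$ to be basis vectors gives $\mathbb E\|e^{\beta(S\pm X)}\|_F^2\le4n^2e^{2\beta\tau}$ once $\delta\le1$. By Markov's inequality,
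$$\mathbb P_P(\phi_{\tau,\varepsilon}=1)\le12n^2e^{-\beta\varepsilon}=12n^{-2}.\tag{A.7}$$

*Type II error when $\|P\|\le\bar\rho$.* One of $S=\pm(P-Q)$ has $\lambda\ge\tau+\varepsilon$. Take $x=y$ to be its top eigenvector. By Chebyshev's inequality, with probability at least $1-4\delta^2$,
$$\|e^{\beta(S\pm X)}\|\ge\tfrac12e^{\beta\lambda}\ge e^{\beta(\tau+\varepsilon/2)},\tag{A.8}$$
and the test rejects.

*Type II error when $\|P\|>\bar\rho$.* Let $P'=\bar\rho P/\|P\|$. Couple samples from $P$ and $P'$ so that $Z\ge Z'\ge0$ entrywise. Then $\|e^{\beta(Z-\rho I)}\|\ge\|e^{\beta(Z'-\rho I)}\|$. By the Perron–Frobenius theorem, the largest eigenvalue of $P'-\rho I$ is $\tau+\varepsilon$. So (A.8) applies to $Z'-\rho I$, and the test again rejects with probability $1-o(1)$. ∎

### Proof of Theorem 2.2(a)

Since $m\rho\ge n^\gamma$, we have $\eta\le\rho n^{-\gamma/2}$ and $1/m\le\eta n^{-\gamma/2}$. Hence
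$$\frac{m_*(Q,\varepsilon_1)}m\le L^{-4}+n^{-\gamma/2}L^{-2}\ll L^{-2}.$$
By Theorem 2.1(a), the test $\phi_{\tau,\varepsilon_1}$ has vanishing Type I error and detects every $P$ with $\|P-Q\|\ge\tau+\varepsilon_1$. This finishes the proof if $\varepsilon_1=\varepsilon$.

Otherwise $\varepsilon<\varepsilon_1=\eta L^2$. Every null matrix and every remaining alternative then satisfies $\|P-Q\|\le(1+\alpha)\eta L^2$. With $\bar\rho=2\rho$, for large $n$ such matrices obey
$$\|P\|\le\bar\rho,\qquad\|P\|_{2,\infty}\le r+\|P-Q\|\le\bar\rho n^{-\gamma/3}.$$
For $\beta=4L/\varepsilon$ we have $\xi\le4L\sqrt{2m_*/m}\le c_{\gamma/3}L$, provided $C$ is large. Proposition 3.1(b) gives $\delta\to0$ uniformly over these $P$. So (A.7) and (A.8) apply to $\phi_{\tau,\varepsilon}$. ∎

## Appendix 3. Proofs of the Lower Bounds

### Proof of Proposition 3.2

**Step 1: The priors.** Let $W=bQ/\rho$. For the Gaussian array in (3.1), write $s_a=(s_{ai})_{i\le n}$ and $s^i=(s_{ai})_{a\le N}$. Let $P_u$ be the matrix (3.1) with weights $t(u)$, so that
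$$(P_u-Q)_{ij}=W_{ij}\sum_at_a(u)s_{ai}s_{aj}.$$

Put $R=\sqrt N+\sqrt{22L}+1$. Gaussian concentration gives $\mathbb P(\max_i|s^i|>R-1)\le n^{-10}$. For small $c$, each of $\ell,N,R^2$ is at most $\sqrt d\le n^{1/4}$.

On the event $\mathcal G=\{\max_i|s^i|\le R\}$, again for small $c$,
$$|(P_u-Q)_{ij}|\le\frac{R^2}{\sqrt{m\rho}}\,q_{ij}\le\frac\kappa2q_{ij}.$$
So on $\mathcal G$ the matrix $P_u$ is an edge-probability matrix, and its entries satisfy
$$v_e:=p_e(1-p_e)\ge\kappa q_e/4.\tag{A.9}$$
Pairs $e$ with $q_e=0$ have $p_e=0$ and are ignored below.

**Step 2: Derivatives of the power function.** Fix a test $\phi$ and let $f(P)=\mathbb E_P\phi$. This is a polynomial in the variables $p_e$, one for each unordered pair. Let $\mathcal D$ be the symmetric matrix of commuting operators $\mathcal D_{ij}=W_{ij}\,\partial/\partial p_{\{i,j\}}$, with zero diagonal. We claim that if $P$ satisfies (A.9) and $1\le k\le d$, then
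$$\big|(x^\top\mathcal D^ky)f(P)\big|\le\|x\|_\infty\|y\|_\infty\sqrt n\,(Cb/\eta)^k.\tag{A.10}$$

Assume $\|x\|_\infty,\|y\|_\infty\le1$, and let $\mathcal L_P$ be the likelihood of the sample. For a multi-index $\nu=(\nu_e)$ we have $\partial^\nu f(P)=\mathbb E_P[\phi H_\nu]$, where $H_\nu=\partial^\nu\mathcal L_P/\mathcal L_P$. Compare coefficients in the identity
$$\mathbb E_P\frac{\mathcal L_{P+z}\mathcal L_{P+z'}}{\mathcal L_P^2}=\prod_e\Big(1+\frac{z_ez'_e}{v_e}\Big)^m.$$
This shows that the $H_\nu$ are orthogonal, with $\mathbb E_PH_\nu^2\le\prod_e\nu_e!\,(m/v_e)^{\nu_e}$.

Expand $x^\top\mathcal D^ky$ over walks $w=(w_0,\dots,w_k)$, and let $\nu(w)$ record the edge multiplicities of $w$. By (A.9), $mW_e^2/v_e\le C(b/\eta)^2q_e/\rho$. The Cauchy–Schwarz inequality and orthogonality then give
$$\big|(x^\top\mathcal D^ky)f(P)\big|^2\le(Cb/\eta)^{2k}\sum_wE(w)\prod_{i=1}^k\frac{q_{w_{i-1}w_i}}\rho,\tag{A.11}$$
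where $E(w)=\#\{w':\nu(w')=\nu(w)\}\cdot\prod_e\nu_e(w)!$.

The number $E(w)$ counts the Euler trails of the multigraph traced by $w$, with parallel edges distinguished. (Directed Euler trails play a similar role in [11].) If $w$ visits the vertex $v$ exactly $n_v$ times, then $v$ has degree at most $2n_v$. A trail has at most $k+1$ possible starting points, and at most $2n_v-2(i-1)$ choices at its $i$-th departure from $v$. Therefore
$$E(w)\le(k+1)2^{k+1}\prod_vn_v!.$$
The product $\prod_vn_v!$ is the number of permutations $\sigma$ of $\{0,\dots,k\}$ such that $w$ is constant on the cycles of $\sigma$.

Fix $\sigma$, with $k_0$ cycles. The sum of $\prod_i(q_{w_{i-1}w_i}/\rho)$ over such walks is the value of a diagram. Its non-root vertices are the cycles of $\sigma$. It has $k$ edges carrying $Q/\rho$, and two edges carrying the all-ones vector, which join the ends of the walk to the root.

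This diagram is Eulerian, hence bridgeless, and it has $k+2-k_0$ ears. The first ear uses both root edges. Every other ear therefore begins with $Q/\rho$, whose rows have norm at most $1/d$. By Lemma A.1 the value is at most $2^{k+2}n\,d^{-(k+1-k_0)}$. Finally,
$$\sum_\sigma d^{-(k+1-k_0(\sigma))}=\prod_{i=1}^k(1+i/d)\le2^k.$$
The sum in (A.11) is thus at most $nC^k$, which proves (A.10).

**Step 3: Interpolation.** Let $\chi(s)=\min\{1,(R-\max_i|s^i|)_+\}$. This function is 1-Lipschitz and vanishes outside $\mathcal G$. Its gradient vanishes outside an event of probability at most $n^{-10}$. Define
$$F(u)=\mathbb E[\chi f(P_u)],\qquad I_k(a)=\mathbb E\big[\chi\,(s_a^\top\mathcal D^ks_a)f(P_u)\big],\qquad J_k=\mathbb E\big[\chi\,(\operatorname{tr}\mathcal D^k)f(P_u)\big].$$
By the chain rule,
$$F'(u)=\tfrac12\sum_at_a'(u)I_1(a).$$

For any polynomial $g$ we have $\frac{\partial}{\partial s_{ai}}g(P_u)=t_a\sum_ls_{al}(\mathcal D_{li}g)(P_u)$. Write
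$$I_k(a)=\sum_{i,j}\mathbb E\big[s_{ai}\cdot\chi\,s_{aj}\,(\mathcal D^k)_{ij}f(P_u)\big]$$
and apply Gaussian integration by parts in $s_{ai}$. The derivative falls on $s_{aj}$, on $P_u$ or on $\chi$, which gives
$$I_k(a)=J_k+t_aI_{k+1}(a)+e_k(a),\qquad e_k(a)=\mathbb E\big[((\nabla_{s_a}\chi)^\top\mathcal D^ks_a)f(P_u)\big].$$
Iterating $\ell$ times,
$$2F'(u)=\sum_{k=1}^\ell J_k\sum_at_a't_a^{k-1}+\sum_at_a'\Big(\sum_{k=1}^\ell t_a^{k-1}e_k(a)+t_a^\ell I_{\ell+1}(a)\Big).$$

The first sum vanishes, because $J_k$ does not depend on $a$ and the power sums are constant along the path. For small $c$ we have $Cb/\eta\le n^{-3/\ell}$. So (A.10) gives $|e_k(a)|\le Rn^{-19/2}$ and $|I_{\ell+1}(a)|\le R^2n^{-5/2}$. Since $\ell,N,R^2\le n^{1/4}$,
$$|F(1)-F(0)|\le n^{-2}.\tag{A.12}$$

**Step 4: The norms.** Let $|W|=(W^2)^{1/2}$ and $y_i=|W|^{1/2}e_i$. Then
$$|y_i|^2=|W|_{ii}\le\sqrt{(W^2)_{ii}}\le b/d.$$
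Let $Y$ be the $Nn\times n$ matrix with columns $s^i\otimes y_i$, and put $T_u=\operatorname{diag}(t(u))\otimes\operatorname{sgn}(W)$, where $\operatorname{sgn}$ is applied to the eigenvalues. Then
$$P_u-Q=Y^\top T_uY,\qquad M:=YY^\top=\sum_is^i(s^i)^\top\otimes y_iy_i^\top.$$

Multiply the $i$-th summand of $M$ by $\mathbf 1\{|s^i|\le R\}$, which changes nothing on $\mathcal G$. The new summands are independent and positive semidefinite, with norm at most $K=R^2b/d$. By rotational symmetry, their means add up to $(1-O(n^{-5}))\,I_N\otimes|W|$. The sum of their variances has norm at most $Kb$.

The matrix Bernstein inequality [19] bounds the probability that their sum deviates from its mean by at least $x$ by $2Nn\exp(-x^2/(2Kb+2Kx/3))$. Hence, with probability $1-O(1/n)$,
$$\chi=1\qquad\text{and}\qquad\|M-I_N\otimes|W|\|\le\delta_0b,\qquad\delta_0:=C(N+L)/\sqrt d.$$
For small $c$ we have $\delta_0\le1/4$. On this event,
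$$\|P_0-Q\|\le\|T_0\|\,\|M\|\le(\omega+\delta_0)b.$$

For $u=1$, choose $a$ with $t_a(1)=1$. Choose also a unit vector $y$ with $Wy=by$, which exists by the Perron–Frobenius theorem. Then $z=e_a\otimes y$ satisfies $T_1z=z$ and $|Mz-bz|\le\delta_0b$. The Rayleigh quotient of $P_1-Q$ at $Y^\top z$ gives
$$\|P_1-Q\|\ge\frac{(Mz)^\top T_1(Mz)}{z^\top Mz}\ge\frac{1-2\delta_0-\delta_0^2}{1+\delta_0}\,b\ge(1-4\delta_0)b.$$

Take $\delta=4\delta_0$. The largest Type I error is at least $F(0)-O(1/n)$, and the largest Type II error is at least $1-F(1)-O(1/n)$. Together with (A.12), this proves the proposition. ∎

### Two families of paths

**Lemma A.2.** *(i) For even $N\ge4$ there is an $(N-1,\,1-4/N^2)$-path in dimension $N$.*

*(ii) For each $\omega\in(0,1)$ there is $A>1$ such that, for every $\ell\ge1$, there is an $(\ell,\omega)$-path in some dimension $N\in[\ell,A^\ell]$.*

*Proof.* (i) Take $t_a(u)=\cos\big((\pi(1-u)+2\pi a)/N\big)$. The sum of a trigonometric polynomial of degree less than $N$ over $N$ equally spaced points does not depend on their offset. Moreover $t_N(1)=1$ and $\max_a|t_a(0)|=\cos(\pi/N)\le1-4/N^2$.

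(ii) Put $\theta=\omega/(\ell+1)$. Suppose $|y_j-j\theta|\le\theta/4$ for $j=1,\dots,\ell$, so that $|y_j-y_k|\ge|j-k|\theta/2$. For $u\in[0,1]$, the Lagrange polynomials $\Pi_j(u;y)=\prod_{k\ne j}\frac{u-y_k}{y_j-y_k}$ then satisfy
$$|\Pi_j(u;y)|\le\frac{(2/\theta)^{\ell-1}}{(j-1)!\,(\ell-j)!}\le\frac{(4/\theta)^{\ell-1}}{(\ell-1)!}\le e^{\ell+1}(4/\omega)^{\ell-1}=:K.$$
Let $M=\lceil8K/\theta\rceil$, and solve the system
$$y_j'(u)=-\Pi_j(u;y(u))/M,\qquad y_j(0)=j\theta.$$
The speeds are at most $\theta/8$, so the solution exists and stays in the region above for all $u\in[0,1]$.

Let $t(u)$ consist of one coordinate equal to $u$ and $M$ copies of each $y_j(u)$. For $k\le\ell$, Lagrange interpolation gives
$$\frac{d}{du}\sum_at_a^k=k\Big(u^{k-1}-\sum_j\Pi_j(u;y)\,y_j^{k-1}\Big)=0.$$
The dimension is $N=1+\ell M$, which is at most $A^\ell$ for a suitable $A=A(\omega)$. ∎

### An elementary lower bound

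The following standard argument handles small values of $d$.

**Lemma A.3.** *All tests are asymptotically powerless for (1.1) if*
$$\tau+\varepsilon\ll\frac1m+\frac{\|Q'\|}{\sqrt{m\|Q'\|_F}}$$
*for some symmetric $Q'$ with $0\le Q'\le Q$ entrywise. The second term is read as 0 when $Q'=0$.*

*Proof.* Let $b=\tau+\varepsilon$. If the first term is the larger one, increase $q_{12}=q_{21}$ by $b$. This gives an alternative, and changes the law of the sample by at most $mb\to0$ in total variation.

Otherwise $m\|Q'\|_F\ge1$, and so $b\ll\|Q'\|$. Take $p_{ij}=q_{ij}+b\sigma_i\sigma_jq'_{ij}/\|Q'\|$, with independent uniform signs $\sigma_i$. This is an edge-probability matrix with $\|P-Q\|=b$. The likelihood ratio of the mixture with respect to $Q$ has second moment
$$\mathbb E\prod_{i<j}\Big(1+\frac{\vartheta_{ij}\sigma_i\sigma_j}m\Big)^m\le\mathbb E\exp\Big(\sum_{i<j}\vartheta_{ij}\sigma_i\sigma_j\Big),\qquad\vartheta_{ij}=\frac{mb^2(q'_{ij})^2}{\|Q'\|^2q_{ij}(1-q_{ij})}.$$
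Here $\|\vartheta\|_F\le mb^2\|Q'\|_F/(\kappa\|Q'\|^2)\to0$. By Bonami's inequality, the $L^k$ norm of the exponent is at most $k\|\vartheta\|_F$. So the second moment tends to 1, and the total variation distance tends to 0. ∎

### Proofs of Theorems 2.1(b), 2.1(c) and 2.2(b)

In Lemma A.3, let $Q'$ keep only a row of $Q$ of norm $r$ and the corresponding column. Then $\|Q'\|=r$ and $\|Q'\|_F=\sqrt2\,r$. So all tests are powerless if
$$\tau+\varepsilon\ll\zeta:=\sqrt{\max\{r,1/m\}/m}.$$
Note that $\eta^2=d\zeta^2$, $1/m\le\zeta$, and $m_*/m=(\eta/\varepsilon)^2+1/(m\varepsilon)$. This has two consequences.

- **(F1)** If $D\ge\max\{d,1\}$ and $m\ll m_*/D$, then $\varepsilon\ll\zeta$. All tests are then powerless for every $\tau\lesssim\varepsilon$.
- **(F2)** If $d\ge1$ and $m\le m_*/2$, then $\varepsilon^2\le2\eta^2m/m_*$.

In the case distinctions below we pass to subsequences where necessary.

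*Theorem 2.1(b).* Let $C_0$ be a large constant. If $d\le C_0L^6$, apply (F1) with $\tau=0$.

Otherwise use the path of Lemma A.2(i) with $N=2\lceil L\rceil$. Then $n^{-3/\ell}\ge e^{-3}$, so Proposition 3.2 applies with $b=ce^{-3}\eta$. For large $C_0$ it gives $\delta\le N^{-2}$. Put $\tau=(1-3/N^2)b$, so that $\tau\le\eta\le\rho$. No test distinguishes $\|P-Q\|\le\tau$ from $\|P-Q\|\ge\tau+2b/N^2$. By (F2), $\varepsilon\ll\eta/L^3$, and hence $\varepsilon\le2b/N^2$ for large $n$. ∎

*Theorems 2.1(c) and 2.2(b).* If $d\le e^{\sqrt L}$, then Theorem 2.1(c) follows from (F1) for any $C\ge2$.

Suppose $d>e^{\sqrt L}$. Use Lemma A.2(ii) with
$$\omega=\frac\alpha{4(1+\alpha)},\qquad\ell=\Big\lfloor\frac{\log d}{4\log A}\Big\rfloor.$$
Then $N\le d^{1/4}$, so $\delta\to0$ in Proposition 3.2. Take $b=2(1+\alpha)\varepsilon$. For large $n$,
$$(\omega+\delta)b\le\alpha\varepsilon,\qquad(1-\delta)b\ge(1+\alpha)\varepsilon.$$
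By (F2), the remaining condition $b\le cn^{-3/\ell}\eta$ holds as soon as
$$\frac m{m_*}\le c'\exp\Big(-\frac{C'\log n}{\log d}\Big),$$
where $c',C'$ depend only on $\alpha$ and $\kappa$. The right side is at least $e^{-C\sqrt L}$, which gives Theorem 2.1(c). When $d\ge n^\gamma$ it is at least the constant $c'e^{-C'/\gamma}$, which gives Theorem 2.2(b). ∎

## Appendix 4. Proof of Theorem 2.3

Part (a) follows from Lemma A.3, because $m\ll m_*$ implies $\varepsilon\ll\eta+1/m$. We turn to part (b).

**Step 1: The reference matrix.** Let $p=n^{-1/2}$, and let $H$ be the adjacency matrix of an Erdős–Rényi graph with edge probability $p$. With high probability all degrees lie in $[\sqrt n/2,2\sqrt n]$, and
$$\sum_{i\in S,\,j\in T}H_{ij}\le12L(|S|+|T|)\qquad\text{for all }S,T\subseteq[n]\text{ with }|S|\le\sqrt n.\tag{A.13}$$
Indeed, the left side is at most twice a binomial variable with mean at most $|T|$. By the Chernoff bound, (A.13) fails for given $S,T$ with probability at most $2^{-6L(|S|+|T|)}$, and a union bound applies. Fix such an $H$ and put $Q=H/2$. Then $\rho\asymp\sqrt n$ and $r\asymp d\asymp n^{1/4}$.

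**Step 2: A norm inequality.** We claim that every symmetric $\Delta$ supported on $H$ satisfies
$$\|\Delta\|^2\le CL\big(\|\Delta\|_{2,\infty}^2+p\|\Delta\|_F^2\big).\tag{A.14}$$
Fix a unit vector $x$ and let $S=\{i:x_i^2>p\}$, so that $|S|\le\sqrt n$.

Consider first the edges of $H$ that meet $S$. By (A.13), any vertex set $U$ spans $O(L|U|)$ of them. By repeatedly removing a vertex of least degree, we can orient them with all out-degrees $O(L)$. The corresponding part of $\Delta$ is then $M+M^\top$, where each row of $M$ has $O(L)$ nonzero entries. By the Cauchy–Schwarz inequality,
$$|Mx|^2\le CL\sum_{i,j}M_{ij}^2x_j^2\le CL\|\Delta\|_{2,\infty}^2.$$

For the other edges, put $u_i=x_i^2\mathbf 1\{i\notin S\}$. The vector $u$ has entries in $[0,p]$ and sum at most 1. It is therefore a convex combination of vectors $p\mathbf 1_U$ with $|U|\le\sqrt n$. By (A.13),
$$\Big(\sum_{i,j\notin S}\Delta_{ij}x_ix_j\Big)^2\le\|\Delta\|_F^2\;u^\top Hu\le24Lp\,\|\Delta\|_F^2.$$
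These two bounds prove (A.14).

**Step 3: The test.** Write $P-Q=\Delta+\Delta'$, with $\Delta$ supported on $H$ and $\Delta'$ supported off $H$. Let $\varepsilon'=c\varepsilon/\sqrt L$ with $c$ small. By (A.14), if $\|P-Q\|\ge\varepsilon$ then one of the following three cases occurs. We give a test for each, and reject if any of them does.

1. $\|\Delta'\|\ge\varepsilon/2$. Reject if an edge outside $H$ is observed. This never happens under the null. In this case $\sum_{i<j}\Delta'_{ij}\ge\varepsilon/4$, so it happens with probability at least $1-e^{-m\varepsilon/4}$.

2. Some row of $\Delta$ has norm at least $\varepsilon'$. For each vertex $i$, apply $\phi_{0,\varepsilon'}$ to the edges of $H$ at $i$. The restricted reference matrix has norm $O(n^{1/4})$, and the norm of the restricted difference equals that of the $i$-th row of $\Delta$. So Theorem 2.1(a) applies. By (A.7), the total Type I error is at most $12/n$.

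3. $\|\Delta\|_F^2\ge\sqrt n\,\varepsilon'^2$. Use the statistic of [9] restricted to $H$, namely $T=\sum_{i,j}H_{ij}(Z-Q)_{ij}(Z-Q)_{ji}$, and reject if $T\ge\sqrt n\,\varepsilon'^2/2$. We have $\mathbb ET=\|\Delta\|_F^2$ and $\operatorname{Var}T\lesssim n^{3/2}/m^2+\|\Delta\|_F^2/m$. By Chebyshev's inequality, both errors vanish when $m\gg n^{1/4}/\varepsilon'^2$.

All three tests succeed when $m\gg(n^{1/4}/\varepsilon^2+1/\varepsilon)L^3$. ∎
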